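\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\loo}{\mathrm{loo\text{-}CMI}}
\newcommand{\floo}{\mathrm{floo\text{-}CMI}}

\title{On A Direct Proof Of The Leave-One-Out\\
Conditional Mutual Information Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Rammal,
Achille, Golatkar, Diggavi and Soatto in terms of leave-one-out conditional
mutual information (loo-CMI). We write both the generalization gap and loo-CMI
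exactly in terms of the posterior of the removed index, and compare the two
expressions by one application of Cauchy--Schwarz. The only calculus is the
integration of $1/x$ and of linear functions. No exponential moment,
variational formula or divergence inequality is needed. The argument keeps the
original constant, keeps the expectation outside the square root, and covers
both weights and predictions. It also extends to losses of finite variance.
\end{abstract}

\section{Introduction}

A training algorithm should generalize if its output says little about which
samples it has seen. Rammal et al.\ \cite{rammal} gave a leave-one-out form of
this principle. Draw $n$ samples, remove one at random, and train on the rest.
Their main theorem states that, for a loss in $[0,1]$, the expected
generalization gap is at most $\frac{n}{n-1}\E\sqrt{I/2}$, where $I$ is the
information that the output carries about the removed index, given the samples.

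Their proof has three stages. It bounds the exponential moments of the
cross-validation error, changes measure through the Donsker--Varadhan formula,
and optimizes the exponent. The last two stages are imported from \cite{xu}.
The recent treatment in \cite{lu} follows the same scheme. We look for a proof
that (a) loses nothing in the statement, (b) imports no inequality from
information theory or concentration of measure, and (c) shows where each factor
of the constant comes from.

\paragraph{Contributions.}
We give such a proof, in which none of the three stages occurs. Once we
condition on the output, the losses are fixed and only the removed index is
random. The gap is then linear in the deviation of its posterior from the
uniform distribution, and the information is a weighted sum of squares of the
same deviation (Lemma~\ref{lem}). Cauchy--Schwarz gives the theorem. The whole
argument is in Sections~\ref{sec:prooflem} and~\ref{sec:proofmain}.

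The same calculation handles predictions (Theorem~\ref{thm:func}) and unbounded
losses (Proposition~\ref{prop:var}). Two examples show that the constant is
optimal for every even $n$, and that the theorem implies Pinsker's inequality,
which is why we do not quote that inequality (Section~\ref{sec:computing}).
The analytic device in the proof is known from work on divergence inequalities,
in particular \cite{ns}. Our contribution is its direct use on the leave-one-out
gap. Section~\ref{sec:related} gives the attributions and compares the proofs.

\section{Preliminaries}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $c_n=n/(n-1)$. Logarithms are
natural and $0\ln0=0$. Mutual information is
$I(X;Y)=\KL(p_{(X,Y)}\,\|\,p_Xp_Y)$, and $I(X;Y\mid z)$ is the same quantity
under the conditional law given $Z=z$. All maps are measurable, and the internal
randomness of an algorithm is independent of everything else.

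\subsection{Problem Formulation}

Let $\mathcal P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$.
A possibly stochastic algorithm $\A:\mathcal Z^{n-1}\to\mathcal W$ turns $n-1$
samples into weights, which are scored by a loss $\ell(w,z)$. For
$Z_1,\dots,Z_n$ i.i.d.\ from $\mathcal P$ and $W'=\A(Z_1,\dots,Z_{n-1})$, the
generalization gap is
\begin{equation}\label{eq:gen}
\gen(\A)=\Big|\,\E\Big[\ell(W',Z_n)-\frac1{n-1}\sum_{i<n}\ell(W',Z_i)\Big]\Big|.
\end{equation}

\subsection{Conditional Mutual Information Bounds}

The conditional approach is due to Steinke and Zakynthinou \cite{sz}. They draw
an array $\tilde Z$ of $m$ pairs of samples, and train on one member of each
pair, chosen by a uniform $S\in\{0,1\}^m$. If $W$ is the output and the loss
lies in $[0,1]$, the gap is at most $\sqrt{2I(W;S\mid\tilde Z)/m}$. Exponential
moments suit that setting, because they factor over the $m$ independent choices.
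In the leave-one-out setting there is a single choice, so there is nothing to
factor. This suggests doing without them.

\section{Leave-One-Out Conditional Mutual Information}

Let $Z^n\sim\mathcal P^n$, and let $U$ be uniform on $[n]$ and independent of
$Z^n$. Write $Z_{-U}$ for the list with its $U$th entry deleted, and put
$W=\A(Z_{-U})$. Following \cite{rammal}, define
\[
\loo(\A,z^n)=I(W;U\mid z^n).
\]

\subsection{Generalization Bounds Based on loo-CMI}

We use two identities. They hold for any joint law of $W$ and a uniform index,
and will be applied conditionally on $Z^n=z^n$.

\begin{lemma}\label{lem}
Let $U$ be uniform on $[n]$, let $W$ be any random variable, and let
$L_1,\dots,L_n$ be integrable functions of $W$. For $0\le t<1$ put
\[
p_i=\mathbb P(U=i\mid W),\qquad d_i=p_i-\frac1n,\qquad q_i(t)=\frac1n+td_i .
\]
Then $q(t)$ is a probability vector with positive entries, and
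\begin{align}
\E\Big[L_U-\frac1{n-1}\sum_{i\ne U}L_i\Big]&=c_n\,\E\sum_i d_iL_i,
\label{eq:gap}\\
I(W;U)&=\int_0^1(1-t)\,\E\sum_i\frac{d_i^2}{q_i(t)}\,dt.\label{eq:info}
\end{align}
\end{lemma}

Comparing the two right-hand sides gives the main theorem.

\begin{theorem}[Theorem 3.1, \cite{rammal}]\label{thm:main}
For every algorithm $\A:\mathcal Z^{n-1}\to\mathcal W$ and every loss
$\ell:\mathcal W\times\mathcal Z\to[0,1]$,
\[
\gen(\A)\le\frac{c_n}{\sqrt2}\,\E_{z^n\sim\mathcal P^n}\sqrt{\loo(\A,z^n)}.
\]
\end{theorem}

The constant arises as $c_n\cdot\frac12\cdot\sqrt2$. The first factor comes from
\eqref{eq:gap}, the second is the radius of $[0,1]$, and the third comes from
$\int_0^1(1-t)\,dt=\frac12$.

\subsection{Extension To The Function Space}

Now let $h:\mathcal Z^{n-1}\times\mathcal X\to\mathcal R$ be a possibly
stochastic prediction rule, with a loss $\ell(r,y)$ on predictions. Define
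$\gen(h)$ by \eqref{eq:gen}, with $\ell(h(Z_{-n},X_i),Y_i)$ in place of
$\ell(W',Z_i)$. Let $H=(h(Z_{-U},X_i))_{i\in[n]}$ be the vector of all $n$
predictions, and put $\floo(h,z^n)=I(H;U\mid z^n)$.

\begin{theorem}[Theorem 3.2, \cite{rammal}]\label{thm:func}
For every prediction rule $h$ and every loss
$\ell:\mathcal R\times\mathcal Y\to[0,1]$,
\[
\gen(h)\le\frac{c_n}{\sqrt2}\,\E_{z^n\sim\mathcal P^n}\sqrt{\floo(h,z^n)}.
\]
\end{theorem}

\subsection{Extension To Unbounded Losses}

The proof uses the range of the loss only to bound a second moment, so we can
keep that moment instead. Using an independent coin, let $J$ equal $U$ with
probability $1/3$, and a fresh uniform index otherwise.

\begin{proposition}\label{prop:var}
Let $\ell$ be real-valued, with $\E\,\ell(W,Z_i)^2<\infty$ for all $i$, and put
$V(z^n)=\mathrm{Var}(\ell(W,z_J)\mid z^n)$. Then
\[
\gen(\A)\le c_n\,\E_{z^n\sim\mathcal P^n}\sqrt{2\,V(z^n)\,\loo(\A,z^n)}.
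\]
\end{proposition}

A loss in $[0,1]$ has $V\le1/4$, so this contains Theorem~\ref{thm:main}.

\section{Computing The Bounds}\label{sec:computing}

We evaluate the bound in two examples, which show what any proof of it has to
achieve. Neither is used in Section~\ref{sec:proofs}.

\subsection{Sharpness Of The Constant}

Let $n$ be even, let the samples be uniform signs, and let $\ell(w,z)=(1-wz)/2$.
Fix $0<\epsilon<1$. The algorithm outputs the majority of its $n-1$ signs with
probability $(1+\epsilon)/2$, and the opposite sign otherwise.

If $\sum_iz_i\ne0$, no deletion changes the majority. Then $W$ is independent of
$U$, and the conditional gap \eqref{eq:gap} and loo-CMI both vanish. If
$\sum_iz_i=0$, the majority is $-z_U$, so $d_i=-\epsilon Wz_i/n$. The
conditional gap is then $c_n\epsilon/2$, and
\[
\loo(\A,z^n)=\tfrac{1+\epsilon}2\ln(1+\epsilon)+\tfrac{1-\epsilon}2\ln(1-\epsilon)
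=\tfrac12\epsilon^2+O(\epsilon^4).
\]
Hence the ratio of the two sides of Theorem~\ref{thm:main} tends to $1$ as
$\epsilon\to0$.

\subsection{Connection To Pinsker's Inequality}\label{sec:pinsker}

Fix $a,b\in(0,1)$ and put $\kappa=\KL(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))$.
Let the samples be uniform on $[M]$. The algorithm outputs independent bits
$(W_x)_{x\in[M]}$, where $W_x$ has mean $b$ if $x$ is a training sample and mean
$a$ otherwise. For the loss $\ell(w,x)=w_x$, we get
$\gen(\A)=(1-1/M)^{n-1}|a-b|$.

Given $z^n$, let $R$ be the law produced by the same rule from all $n$ samples.
Each $p_{W\mid z^n,u}$ is a product law that differs from $R$ in at most one
factor, so
\[
\loo(\A,z^n)=\frac1n\sum_u\KL(p_{W\mid z^n,u}\,\|\,R)-\KL(p_{W\mid z^n}\,\|\,R)
\le\kappa .
\]
Apply Theorem~\ref{thm:main}, let $M\to\infty$, and then let $n\to\infty$. The
result is $2(a-b)^2\le\kappa$. This is the binary Pinsker inequality with its
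sharp constant, and the general one follows by data processing. A
self-contained proof of Theorem~\ref{thm:main} must therefore do the work of
proving Pinsker's inequality.

\section{Related Work}\label{sec:related}

Leave-one-out CMI was introduced concurrently by Rammal et al.\ \cite{rammal}
and Haghifam et al.\ \cite{haghifam}. The latter use the Donsker--Varadhan
formula, and obtain the constant $\sqrt2$ for the information in the vector of
losses. The former obtain $c_n/\sqrt2$ by maximizing an exponential moment over
$[0,1]^n$ with Lagrange multipliers, and then applying \cite[Lemma 1]{xu}. We
retain from both papers the observation that the expected gap equals the
expected cross-validation error. Lu et al.\ \cite{lu} recover $c_n/\sqrt2$ in a
leave-$m$-out framework, by combining a bound in terms of cumulant generating
functions (their Theorem 6) with an estimate of those functions (their Lemma 2).

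The exponential-moment proof can be shortened. As a function of $u$, the
cross-validation error has mean zero and lies in an interval of length $c_n$, so
Hoeffding's lemma \cite{hoeffding} can replace the maximization. Written out in
the usual way, this version differentiates a log-moment generating function
twice, bounds the variance of a tilted law, and applies Taylor's theorem. It
then still has to prove the change-of-measure inequality and optimize the
exponent. In our proof, one integral and one Cauchy--Schwarz inequality replace
all of these steps.

Another route bounds the gap by a total variation distance and quotes Pinsker's
inequality. Rodr\'iguez-G\'alvez et al.\ \cite{rg} do this in other sampling
schemes, and also consider conditioning on the output. That route works here
too, starting from \eqref{eq:gap}, but it leaves the analytic content of the
theorem inside the citation (Section~\ref{sec:pinsker}). We apply
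Cauchy--Schwarz to the losses themselves. This saves the passage through total
variation, which is the step that rules out unbounded losses.

We do not claim a new method for Pinsker's inequality. Identity \eqref{eq:info}
is an instance of the formula for relative entropy as an integral of
$\chi^2$-divergences, for which see Nishiyama and Sason
\cite[Corollary 1]{ns} and the earlier sources listed there. They deduce
Pinsker's inequality from it. They also combine it with the
Hammersley--Chapman--Robbins bound, of which our Cauchy--Schwarz step is a form,
to bound relative entropy by means and variances. Theirs is the closest argument
to ours. The same mechanism underlies the strong convexity of negative entropy
\cite{bt}, and Lugosi and Neu \cite{ln} derive generalization bounds from strong
convexity. The weights $1/3$ and $2/3$ in Proposition~\ref{prop:var} are those
of the classical proof of Pinsker's inequality associated with Kemperman
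\cite{kemperman}. Other CMI bounds for unbounded losses appear in \cite{sz,wm},
and majority rules serve as extremal examples for cross-validation in
\cite{nuw}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem}}\label{sec:prooflem}

We have $\sum_id_i=0$, so $\sum_iq_i(t)=1$. Also $q_i(t)=(1-t)/n+tp_i>0$.

For \eqref{eq:gap}, condition on $W$. This fixes $L_i$, and its coefficient on
the left has conditional mean
\[
p_i-\frac{1-p_i}{n-1}=c_nd_i .
\]

For \eqref{eq:info}, use $(1-t)d_i=p_i-q_i(t)$ and $q_i'(t)=d_i$ to get
\[
\int_0^1(1-t)\frac{d_i^2}{q_i(t)}\,dt
=\int_0^1\Big(p_i\frac{q_i'(t)}{q_i(t)}-d_i\Big)dt
=p_i\ln(np_i)-d_i ,
\]
which also holds when $p_i=0$. Sum over $i$ and take expectations. The integrand
on the left is nonnegative, so the order of integration is immaterial. The
right-hand side becomes $\E\sum_ip_i\ln(np_i)$. This is $I(W;U)$, because
$np_i$ is the density of the law of $(W,U)$ with respect to the product of its
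marginals. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Condition on $Z^n=z^n$, and use the notation of Lemma~\ref{lem} with
$L_i=\ell(W,z_i)$. Put
\[
\delta(z^n)=\E\sum_id_iL_i=\E\sum_id_i\big(L_i-\tfrac12\big),
\]
where the two sums agree because $\sum_id_i=0$. For $0\le t<1$, Cauchy--Schwarz
and $|L_i-\frac12|\le\frac12$ give
\begin{equation}\label{eq:cs}
\delta(z^n)^2\le
\Big(\E\sum_iq_i(t)\big(L_i-\tfrac12\big)^2\Big)
\Big(\E\sum_i\frac{d_i^2}{q_i(t)}\Big)
\le\frac14\,\E\sum_i\frac{d_i^2}{q_i(t)} .
\end{equation}
Multiply by $2(1-t)$ and integrate over $t$. By \eqref{eq:info},
$\delta(z^n)^2\le\frac12\loo(\A,z^n)$.

Now average over $z^n$. Given $U=u$, the training set $Z_{-u}$ has law
$\mathcal P^{n-1}$, and $Z_u\sim\mathcal P$ is independent of $(Z_{-u},W)$. So
the left-hand side of \eqref{eq:gap} averages to the expectation in
\eqref{eq:gen}, and
\[
\gen(\A)=c_n\big|\E\,\delta(Z^n)\big|
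\le\frac{c_n}{\sqrt2}\,\E\sqrt{\loo(\A,Z^n)} .
\]
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:func}}

Given $z^n$, the losses $L_i=\ell(H_i,y_i)$ are functions of $H$ with values in
$[0,1]$. The calculation \eqref{eq:cs}, with $H$ in place of $W$, gives
$\delta(z^n)^2\le\frac12\floo(h,z^n)$. Given $U=u$, the pair $(Z_{-u},Z_u)$ has
the law of $(Z_{-n},Z_n)$. Hence $\gen(h)=c_n|\E\,\delta(Z^n)|$ by
\eqref{eq:gap}, and the bound follows. \qed

\subsection{Proof of Proposition \ref{prop:var}}

For almost every $z^n$, the losses $L_i=\ell(W,z_i)$ have finite conditional
second moments. Condition on such a $z^n$ and put $\mu=\E L_J$. Then
\[
\delta(z^n)=\int_0^12(1-t)\,\E\sum_id_i(L_i-\mu)\,dt,
\qquad
\int_0^12(1-t)\,q_i(t)\,dt=\frac1n+\frac{d_i}3=\mathbb P(J=i\mid W).
\]
Apply Cauchy--Schwarz as in \eqref{eq:cs}, now jointly in $(t,W,i)$ with the
weight $2(1-t)$. By \eqref{eq:info},
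\[
\delta(z^n)^2\le\Big(\E\sum_i\mathbb P(J=i\mid W)(L_i-\mu)^2\Big)\cdot2\,\loo(\A,z^n)
=2\,V(z^n)\,\loo(\A,z^n).
\]
The claim follows from $\gen(\A)=c_n|\E\,\delta(Z^n)|$. \qed

\end{document}
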